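# Limits of robustness for change-point analysis in frequency domain

Claude

*Autonomous unpublished manuscript*

**Summary**

This study determines how robust a change-point estimator can be when it uses only the periodogram. A series of length $T$ has independent sub-Gaussian errors and one change in mean of order one, at a relative location in a compact subinterval of $(0,1/2)$. At most $s$ outliers of total absolute size at most $M$ are added, and they may depend on the errors. We show that the relative location can be estimated uniformly consistently if and only if $M=o(T+(T/s)^{3/2})$. For $M\ge\sqrt T$ and $s\ge\log T$, the minimax error is of order $\min\{T,M,sM^{2/3}\}$ observations. For $2\le s<\log T$ this order is correct within a factor $(\log T)^{1/3}$, and it is exact for a fixed number of non-random outliers. The least squares estimator of Terdik, Fotopoulos and Jandhyala is uniformly consistent exactly when $M=o(T)$, whatever the number of outliers.

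## 1. Introduction

A change in mean adds a Fejér kernel to the expected periodogram, and the shape of the kernel records the time of the change. Terdik, Fotopoulos and Jandhyala (2016), referred to below as TFJ, estimate the change-point by fitting this kernel by least squares. They find almost the same estimate in a well-log series before and after the replacement of 37 outliers, and conclude that the method withstands even extreme outliers. The subject of this article is how far that conclusion can be taken, by their estimator or by any other function of the periodogram.

The problem is well understood when the series itself is available. Verzelen et al. (2023) give optimal localization rates for clean data. Fearnhead and Rigaill (2019) use bounded losses to resist outliers of arbitrary size. Minimax results under Huber contamination were obtained by Li and Yu (2021) and, for online detection, by Tang et al. (2026). The sensitivity of spectra and sample autocorrelations to outliers is also classical; see Kleiner et al. (1979), Chan (1995) and Hagemann (2011). The usual remedies transform the data before the periodogram is formed. They leave open whether a contaminated periodogram has lost the change-point or only requires a better estimator. We know of no earlier lower bound for this question.

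The answer depends on both the number $s$ and the total size $M$ of the outliers. Under the conditions of Section 2, and for $M$ above a multiple of $\sqrt T$, one outlier moves the estimator of TFJ by order $\min\{T,M\}$ observations. For a fixed number of non-random outliers, another estimator reduces this to $\min\{T,M^{2/3}\}$, and two outliers show that no further reduction is possible. When the outliers may depend on the errors, the gain shrinks as $s$ grows, and least squares is rate-optimal once $s\ge M^{1/3}$. A single outlier of size $T^{3/2}$ defeats every estimator.

The main lower bound comes from two series with different change-points and exactly the same periodogram. Two large outliers of opposite signs fix the Fourier phases, and the second series is the reflection of the first about those phases. A coupling keeps the errors Gaussian in both. It combines the maximal reflection coupling, as used by Bou-Rabee et al. (2020), with the chaining of one-dimensional couplings used for corrupted coordinates by Diakonikolas et al. (2025). Nothing below relies on the limit theorems of TFJ.

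Section 2 formulates the model and proves the lower bound. Section 3 analyzes least squares and constructs the improved estimator. Section 4 treats the example of one outlier and derives the consistency threshold. A concentration bound is deferred to the Appendix.

## 2. Problem formulation and lower bound

Time indices are read modulo $T$, and $e_t$ is the unit vector at time $t$. For $x\in\mathbf R^T$ put
$$d_x(k)=\sum_{t=0}^{T-1}x_te^{it\omega_k},\qquad \omega_k=2\pi k/T,\quad 0\le k<T .$$
Parseval's identity reads $\|x\|^2=T^{-1}\sum_k|d_x(k)|^2$. The transform is real when $x$ is even and imaginary when $x$ is odd. The periodogram of $X$ is $I_k=T^{-1}|d_X(k)|^2$. It is unchanged by a cyclic shift of $X$.

Consider the model
$$X_t=\mu_A+\mu\,\mathbf 1\{0\le t<\tau\}+\varepsilon_t+o_t,\qquad t=0,\dots,T-1, \tag{2.1}$$
where $\mu=\mu_B-\mu_A$ is the difference of the means before and after the change. Fix $0<\eta\le1/10$ and assume the following.

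**(A1)** $\eta T\le\tau\le(1/2-\eta)T$ and $\eta\le|\mu|\le1/\eta$.

**(A2)** The $\varepsilon_t$ are independent and centered, with $E\exp(\eta^2\varepsilon_t^2)\le2$.

**(A3)** The random vector $o$ has at most $s$ nonzero entries, and $\|o\|_1\le M$. It may depend on the errors in any way.

As in TFJ, the change is placed in the first half, because the periodogram does not distinguish $\tau$ from $T-\tau$. Condition (A2) allows a change in variance. Define
$$R_T(s,M)=\inf_{\hat\tau}\ \sup E|\hat\tau-\tau|,$$
where the infimum is over functions of the periodogram and the supremum is over (A1)–(A3). Write $R^0_T(s,M)$ for the same quantity when $o$ is non-random. Positive constants $c,C$, and the phrase "for large $T$", depend only on $\eta$.

The first lemma shows that a Gaussian vector can absorb many small shifts if a few of them are corrected. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

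**Lemma 2.1.** *Given finitely many vectors $v_j\in\mathbf R^T$, there are standard normal vectors $Z,Z'$ and random variables $U_j\ge0$ such that*
$$Z'-Z=\sum_j(1-U_j)v_j,\qquad EU_j\le1,\qquad P(U_j\ne0)\le\|v_j\| .$$

**Proof.** Consider one vector $v$, of length $\delta$. If $\delta=0$, take $U=0$. Otherwise let $G=\langle Z,v\rangle/\delta$. Given $Z$, put $G'=G+\delta$ with probability $\min\{1,\varphi(G+\delta)/\varphi(G)\}$, and put $G'=-G$ otherwise. The density of $G'$ is
$$\min\{\varphi(x),\varphi(x-\delta)\}+\{\varphi(x)-\varphi(x-\delta)\}_+=\varphi(x).$$
Hence $Z'=Z+(G'-G)v/\delta$ is standard normal.

Define $U$ by $G'-G=(1-U)\delta$, so that $EU=1$. In the first case $U=0$. The second case has probability $2\Phi(\delta/2)-1\le\delta$. It requires $G>-\delta/2$, and then $U=1+2G/\delta>0$.

For several vectors, apply this step to each in turn, with fresh randomization. □

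**Theorem 2.1.** *Let $s\ge2$ and suppose that $h=\min\{T,M,sM^{2/3}\}\ge100$. Then*
$$R_T(s,M)\ge h/600 .$$
*For $s=2$ the same bound holds for $R_T^0(2,M)$. Both statements remain true if it is known that $\mu_A=0$, $\mu=1$ and the errors are i.i.d. $N(0,1)$.*

**Proof.** Let $g=2n+1$ be the largest odd integer not exceeding $h/100$, so that $g\ge h/300$. Put $a=\lfloor T/8\rfloor$ and
$$m_t=\mathbf 1\{|t|\le a-n-1\},\qquad m'_t=\mathbf 1\{|t|\le a+n\},\qquad w=\frac M4(e_a-e_{-a}).$$
Up to cyclic shifts, $m$ and $m'$ are means with change-points $2a-g$ and $2a+g$. Both satisfy (A1). With $f_j=e_{a+j}+e_{-a-j}$ we have $m'-m=\sum_{|j|\le n}f_j$.

*The reflection.* Let $y=(m+m')/2+w$. Adding the two Dirichlet kernels gives, for $1\le k<T$,
$$d_y(k)=z_k\sin(a\omega_k),\qquad z_k=\frac{\cos(g\omega_k/2)}{\sin(\omega_k/2)}+\frac{iM}2 . \tag{2.2}$$
The positions $\pm a$ were chosen so that the mean and the outliers share the factor $\sin(a\omega_k)$.

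Put $\theta_0=1$ and $\theta_k=z_k/\bar z_k$, and define $Q$ by
$$d_{Qx}(k)=\theta_k\,\overline{d_x(k)} .$$
Since $g$ is odd, $z_{T-k}=-\bar z_k$, so $\theta_{T-k}=\bar\theta_k$ and $Q$ maps $\mathbf R^T$ to itself. It is a non-random orthogonal map that preserves the periodogram. Moreover $Q^2=I$, $Qy=y$, and
$$|1+\theta_k|=\frac{2|\operatorname{Re}z_k|}{|z_k|}\le\frac4{M\sin(\omega_k/2)},\qquad 1\le k<T. \tag{2.3}$$

*The coupling.* Let $L=\lceil M^{2/3}\rceil$. For $|j|\le n$, let $p(j)$ be $j$ rounded towards zero to a multiple of $L$. Set
$$q_j=f_{p(j)}-f_j,\qquad v_j=(q_j+Qq_j)/2,\qquad l_j=|j-p(j)|<M^{2/3}.$$
The transform of $q_j$ is real, vanishes at $k=0$, and is at most $4|\sin(l_j\omega_k/2)|$ in absolute value. By (2.3) and Parseval's identity for an indicator of length $l_j$,
$$\|v_j\|^2\le\frac{64}{M^2T}\sum_{k=1}^{T-1}\frac{\sin^2(l_j\omega_k/2)}{\sin^2(\omega_k/2)}\le\frac{64\,l_j}{M^2}\le64M^{-4/3}. \tag{2.4}$$
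Apply Lemma 2.1 to these vectors, and put $q=\sum_j(1-U_j)q_j$. Then $Z'-Z=(q+Qq)/2$, a vector fixed by $Q$. Define
$$u=\frac{m'-m+q}2=\frac12\sum_{|j|\le n}\{U_jf_j+(1-U_j)f_{p(j)}\} \tag{2.5}$$
and
$$X=m+Z+(w+u),\qquad X'=m'+QZ'+(w-u).$$
The errors $Z$ and $QZ'$ are standard normal, and the outliers are $w+u$ and $w-u$. Since $X=y+q/2+Z$,
$$X'=y-\frac q2+QZ+\frac{q+Qq}2=QX .$$
Thus $X$ and $X'$ have the same periodogram.

*The number and size of the outliers.* Let $\nu$ count the nonzero entries of $u$ away from $\pm a$. By (2.5), they arise in pairs from the indices with $U_j\neq0$ and from the nonzero multiples of $L$ in $[-n,n]$. Lemma 2.1 and (2.4) give
$$E\nu\le16gM^{-2/3}+2g/L\le18gM^{-2/3},\qquad E\|u\|_1\le g+2\sum_jEU_j\le3g .$$
Let $B$ be the event that $\nu\ge s-1$ or $\|u\|_1>M/2$. By Markov's inequality,
$$P(B)\le\frac{36g}{sM^{2/3}}+\frac{6g}M<\frac12 .$$
On $B$, replace $u$ by $(g/2)f_0$ in both series. Now (A3) always holds, and the periodograms still agree outside $B$. There the absolute errors of any estimator in the two models add up to at least $2g$. One of the two risks is therefore at least $g/2\ge h/600$.

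Finally, let $s=2$. Outside $B$ the vector $u$ is even, is supported on $\pm a$, and has sum $g$. Hence $u=(g/2)f_0$ there as well, and the outliers are non-random. □

***Remarks.***

1. When $s=2$, the outliers have sizes $M/4$ and $-M/4$, up to a correction $\pm g/2$. One lies near the change and the other near an end of the record.

2. TFJ require the two variances to differ. A sufficiently small difference changes the law of the errors by arbitrarily little in total variation. Drawing the outliers from the same conditional law given the errors then shows that Theorem 2.1 persists under this requirement. No claim is made for variances known to be a fixed distance apart.

## 3. Parameter estimation and upper bounds

The criterion of TFJ is
$$\sum_{k=1}^{\lfloor T/2\rfloor}\Big\{I_k-\sigma^2-\mu^2\frac{\sin^2(\pi k\lambda)}{T\sin^2(\pi k/T)}\Big\}^2 .$$
Let $(\hat\sigma^2,\hat\mu^2,\hat\lambda)$ minimize it over $\sigma^2\ge0$, $\mu^2\in[\eta^2,\eta^{-2}]$ and $\lambda\in[\eta,1/2-\eta]$.

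**Theorem 3.1.** *For large $T$ the following hold.*

1. *Under (A1)–(A3), $E|T\hat\lambda-\tau|\le C\min\{T,M+\sqrt T\}$.*

2. *If $M\ge C\sqrt T$, there is a model satisfying (A1)–(A3), with one non-random outlier, in which $E|T\hat\lambda-\tau|\ge c\min\{T,M\}$.*

**Proof.** We first derive a deterministic bound. Write $X_t=\mu_A+\mu\mathbf 1\{0\le t<\tau_0\}+x_t$ for any integer $\tau_0$ allowed by (A1). Put
$$\lambda_0=\tau_0/T,\qquad r_k=|d_x(k)|/T,\qquad \delta=|\hat\lambda-\lambda_0|+|\hat\mu^2-\mu^2|,$$
$$\psi_k(\mu^2,\lambda)=\frac{\mu^2\sin^2(\pi k\lambda)}{T^2\sin^2(\pi k/T)},\qquad D_k=\psi_k(\hat\mu^2,\hat\lambda)-\psi_k(\mu^2,\lambda_0),\qquad \rho_k=\frac{I_k}T-\psi_k(\mu^2,\lambda_0).$$
Sums and averages run over $1\le k\le T/2$, and averages are marked by a bar. As $T\sin(\pi k/T)\ge2k$,
$$|D_k|\le C\min\{\delta/k,\,k^{-2}\}\le C\delta^{1/2}k^{-3/2},\qquad |\rho_k|\le C(r_k/k+r_k^2). \tag{3.1}$$
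Also, $\psi_1$ is bounded away from zero and $\psi_2/\psi_1=\cos^2(\pi\lambda)/\cos^2(\pi/T)$. The derivative of this ratio is bounded away from zero on $[\eta,1/2-\eta]$. Hence $|D_1|+|D_2|\ge c\delta$.

The fitted intercept is $\hat\sigma^2/T=(\bar\rho-\bar D)_+$. Comparing the minimum with the value of the criterion at $(\hat\sigma^2,\mu^2,\lambda_0)$ gives
$$c\delta^2\le\sum D_k^2\le2\sum|D_k\rho_k|+2\Big|\sum D_k\Big|\,(|\bar\rho|+|\bar D|).$$
By (3.1), $|\sum D_k|\le C\min\{\delta\log T,\delta^{1/2}\}$. The term containing $\bar D$ is at most $C\delta^2\log^2T/T$ and is absorbed on the left. We obtain $\delta^2\le C(\delta A_1+\delta^{1/2}A_2)$, where
$$A_1=\sum r_k\Big(\frac1{k^2}+\frac{\log T}{Tk}\Big),\qquad A_2=\sum r_k^2\Big(\frac1{k^{3/2}}+\frac1T\Big).$$
Consequently,
$$\delta\le C(A_1+A_2^{2/3}). \tag{3.2}$$

For part 1, take $\tau_0=\tau$ and $r=(M+\sqrt T)/T$. Then $Er_k^2\le Cr^2$, and (3.2) yields $E\delta\le C(r+r^{4/3})$. Since $\delta$ is bounded, the claim follows.

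For part 2, take standard normal errors, $\mu=1$, $\tau=\lfloor T/4\rfloor$ and $o=he_\tau$, where $h=\gamma T\le T/10$ is an integer. Apply (3.2) with $\tau_0=\tau+h$. Here $x=he_\tau-\mathbf 1_{[\tau,\tau+h)}+\varepsilon$, so
$$r_k\le\min\{2\gamma,\pi\gamma^2k\}+|d_\varepsilon(k)|/T .$$
The minimum is at most $C\gamma^{3/2}k^{1/2}$. Therefore $EA_1\le C(\gamma^{3/2}+T^{-1/2})$ and $EA_2\le C(\gamma^2+T^{-1})$, which gives
$$E|T\hat\lambda-\tau-h|\le C(h\gamma^{1/3}+\sqrt T).$$
Choose $h=\lfloor\min\{M,c_1T\}\rfloor$ with $c_1$ small. If $M/\sqrt T$ and $T$ are large enough, the right side is at most $h/2$. □

To improve on least squares, we invert the periodogram to obtain the cyclic autocorrelation
$$\Gamma(j)=\sum_{k=0}^{T-1}I_ke^{-ij\omega_k}=\sum_tX_tX_{t+j}.$$
Only differences of $\Gamma$ will be used. These do not depend on $\mu_A$, so we set $\mu_A=0$. Write $m_t=\mu\mathbf 1\{0\le t<\tau\}$, and let $S_0$ be the support of $o$. For $0<j<T/2$,
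$$\Gamma(j)=\mu^2(\tau-j)_++\sum_to_t(m_{t+j}+m_{t-j})+\sum_to_to_{t+j}+\xi(j), \tag{3.3}$$
$$\xi(j)=\sum_t(m_t+o_t)(\varepsilon_{t+j}+\varepsilon_{t-j})+\sum_t\varepsilon_t\varepsilon_{t+j}. \tag{3.4}$$
The first term of (3.3) changes slope at $\tau$. The second is a step function with at most $4s$ jumps. The third vanishes outside the difference set $S_0-S_0$. Thus, apart from noise, the outliers leave the slope intact at most lags.

Let $N=100s$, let $b$ be a power of two, and put $\ell=2Nb$. A *cell of level $b$* is an interval of lags $(z,z+\ell]$ with $z\in\ell\mathbf Z$. Divide it into $N$ blocks of length $2b$, and let $B_i$ be the first half of block $i$. For a set $S$ of time points, define
$$G_i(S)=\{j\in B_i:\ j,\,j+b\notin S-S\},\qquad Y_i(S)=b^{-2}\sum_{j\in G_i(S)}\{\Gamma(j)-\Gamma(j+b)\}.$$
Give the cell label 1 if
$$\min_{|S|\le s}\ \max_{|S'|\le s}\ \operatorname*{median}_{1\le i\le N}Y_i(S\cup S')>\eta^2/2, \tag{3.5}$$
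and label 0 otherwise. The estimator $\tilde\tau$ is obtained by a search from coarse to fine levels.

1. Start at the largest level with $\ell\le\eta T/4$. The initial estimate is $\ell$ times the number of cells in $(0,T/2)$ with label 1. If there is no such level, return $T/4$.
2. Halve $b$ and $\ell$. Replace the current estimate $z$ by $z-2\ell+\ell J$, where $J$ counts the labels 1 among the four cells in $(z-2\ell,z+2\ell]$.
3. Repeat step 2 down to $b=1$, and project the result onto $[0,T]$.

The procedure uses $s$ and $\eta$, but not $M$. Put $\Lambda=\log(2+TM^{-2/3})$.

**Theorem 3.2.** *Assume (A1)–(A3), $M\ge\sqrt T$ and $1\le s\le M^{1/3}$. For large $T$,*
$$E|\tilde\tau-\tau|\le C(1+\Lambda/s)^{1/3}\,sM^{2/3}.$$
*If $o$ is non-random, $\Lambda$ may be replaced by zero.*

**Proof.** Let $b_0=K(1+\Lambda/s)^{1/3}M^{2/3}$, with $K$ from Lemma A.1 and with $\Lambda$ replaced by zero for non-random $o$. If the starting level does not exist or is below $b_0$, then $T\le CNb_0$ and there is nothing to prove.

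Call a cell *left* if it lies in $(0,\tau]$ and *right* if it lies in $(\tau,T/2)$. Their correct labels are 1 and 0. Fix such a cell of level $b\ge b_0$. By Lemma A.1, with probability at least $1-Ce^{-b/b_0}$,
$$\max_{|S|\le2s}\ \sum_{i=1}^N\Big|\sum_{j\in G_i(S)}\{\xi(j)-\xi(j+b)\}\Big|\le\frac{\eta^2Nb^2}{20}. \tag{3.6}$$

Suppose that (3.6) holds, and let $S\supseteq S_0$ with $|S|\le2s$. Discard three kinds of blocks.

- At most $4s$ blocks contain a jump of the second term of (3.3).
- At most $16s^2/b\le16s$ blocks have $|G_i(S)|<3b/4$, because $|S-S|\le4s^2$.
- In at most $N/5$ blocks, $\xi$ contributes $\eta^2/4$ or more in absolute value to $Y_i(S)$.

At least $3N/5$ blocks remain. In each of them the second and third terms of (3.3) contribute nothing. Hence $Y_i(S)>3\mu^2/4-\eta^2/4\ge\eta^2/2$ in a left cell, and $Y_i(S)<\eta^2/4$ in a right cell. The median satisfies the same inequality. In (3.5), take $S'=S_0$ for a left cell and $S=S_0$ for a right cell. The label is then correct.

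Let $E_b$ be the event that a left or right cell of level $b$ contained in $[\tau-4\ell,\tau+4\ell]$ is mislabeled. At the starting level, include all left and right cells. The number of cells involved is bounded, so $P(E_b)\le Ce^{-b/b_0}$ for $b\ge b_0$.

At each level, at most one cell in $(0,T/2)$ is neither left nor right. Below the starting level, $[\tau-4\ell,\tau+4\ell]\subset(0,T/2)$. By induction, the estimate at level $b$ is within $\ell$ of $\tau$ as long as none of these events has occurred.

In any case, the step at level $b$ moves the estimate by at most $2\ell$. So if $b\ge b_0$ is the largest level at which $E_b$ occurs, the final error is at most $CNb$. If there is no such level, it is at most $CNb_0$. Summing over powers of two,
$$E|\tilde\tau-\tau|\le CNb_0+C\sum_{b\ge b_0}Nb\,e^{-b/b_0}\le CNb_0 .\qquad\square$$

The main result follows.

**Theorem 3.3.** *Let $s\ge2$ and $M\ge\sqrt T$. For large $T$,*
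$$c\min\{T,M,sM^{2/3}\}\le R_T(s,M)\le C\min\{T,M,(1+\Lambda/s)^{1/3}sM^{2/3}\},$$
$$c\min\{T,M^{2/3}\}\le R^0_T(s,M)\le C\min\{T,M,sM^{2/3}\}.$$
*In particular, $R_T(s,M)\asymp\min\{T,M,sM^{2/3}\}$ for $s\ge\log T$, and $R^0_T(s,M)\asymp\min\{T,M^{2/3}\}$ for each fixed $s\ge2$.*

**Proof.** The lower bounds are given by Theorem 2.1. Theorem 3.1 gives the upper bound $C\min\{T,M\}$, which suffices when $s>M^{1/3}$. Otherwise apply Theorem 3.2 as well. Finally, $\Lambda\le\log T$ for large $T$. □

***Remarks.***

1. For $M\ge\sqrt T$ and $s\ge M^{1/3}$, no function of the periodogram improves the worst-case risk of least squares by more than a constant factor.

2. Direct evaluation of (3.5) takes time $T^{O(s)}$. For growing $s$, the estimator $\tilde\tau$ serves only to show that the lower bound is sharp.

3. Three points are not settled: whether the factor $(1+\Lambda/s)^{1/3}$ is needed, how $R_T^0$ depends on a growing $s$, and the exact rate when $s=1$. None of them affects the consistency threshold for $R_T$ obtained next.

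## 4. Example: One extreme outlier

Theorem 2.1 needs two outliers. When the size of the jump is unknown, as it is in TFJ, one sufficiently large outlier already prevents consistent estimation. It makes a jump of size 2 near $T/6$ resemble a jump of size 1 near $T/3$.

**Proposition 4.1.** *For large $T$ and $M\ge2T$,*
$$R^0_T(1,M)\ge\lfloor T/6\rfloor\,\Phi\Big(-\frac{T^{3/2}}{2M}\Big).$$

**Proof.** Take standard normal errors $Z$, put $r=\lfloor T/6\rfloor$, and let
$$y=2\cdot\mathbf 1_{[0,r]}+(M-1)e_0,\qquad y'=\mathbf 1_{[-r,r]}+Me_0 .$$
Up to a cyclic shift, these are means with one outlier and change-points $r+1$ and $2r+1$. The difference $v=y-y'$ has entries $\operatorname{sgn}(t)\mathbf 1\{|t|\le r\}$, so $d_v$ is imaginary. The transform $d_{y'}$ is real and at least $M/2$. Hence
$$0\le|d_y(k)|-d_{y'}(k)\le|d_v(k)|^2/M .$$

Let $O$ be the real orthogonal map that multiplies the $k$th Fourier coefficient by $\overline{d_y(k)}/|d_y(k)|$. It preserves the periodogram and the law of $Z$. Thus the periodograms of $y+Z$ and $Oy+Z$ have the same law. By Parseval's identity,
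$$\|Oy-y'\|^2\le M^{-2}\max_k|d_v(k)|^2\,\|v\|^2\le T^3/M^2 .$$
The total variation distance between the periodogram laws of the two models is therefore at most $1-2\Phi(-T^{3/2}/(2M))$. The change-points differ by $r$, so the two risks add up to at least $2r\,\Phi(-T^{3/2}/(2M))$. □

With this example the threshold can be stated for every number of outliers.

**Theorem 4.1.** *Let $s=s_T\ge1$ and $M=M_T>0$ be arbitrary sequences. Then*
$$R_T(s,M)/T\to0\quad\text{if and only if}\quad M=o\big(T+(T/s)^{3/2}\big).$$
*The least squares estimator $\hat\lambda$ is uniformly consistent under (A1)–(A3) if and only if $M=o(T)$.*

**Proof.** The second statement follows from Theorem 3.1. The condition in the first is equivalent to $\min\{M,sM^{2/3}\}=o(T)$.

Suppose that it holds. The values of $T$ with $M<\sqrt T$ are covered by Theorem 3.1. For the others, Theorems 3.1 and 3.2 give
$$R_T(s,M)\le C\min\{M,sM^{2/3}\}+C\Lambda M^{2/3}.$$
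Here $x=M^{2/3}/T\to0$, so $\Lambda M^{2/3}/T=x\log(2+1/x)\to0$.

If the condition fails, $\min\{M,sM^{2/3}\}/T$ stays away from zero along a subsequence. So does $R_T(s,M)/T$, by Theorem 2.1 when $s\ge2$ and by Proposition 4.1 when $s=1$. □

**Table 1:** Total outlier size $M$ that permits uniformly consistent estimation of $\tau/T$ under (A1)–(A3).

| Number of outliers | Least squares | Best function of the periodogram |
|---|---|---|
| Bounded | $o(T)$ | $o(T^{3/2})$ |
| $T^\alpha$, $0<\alpha<1/3$ | $o(T)$ | $o(T^{3(1-\alpha)/2})$ |
| At least $T^{1/3}$ | $o(T)$ | $o(T)$ |

## Appendix

Two standard consequences of (A2) are used. For a vector $v$, a matrix $W$ with zero diagonal, and $x>0$, each of
$$|\langle v,\varepsilon\rangle|\le C\|v\|\sqrt x,\qquad |\varepsilon'W\varepsilon|\le C(\|W\|_F\sqrt x+\|W\|_{op}\,x) \tag{A.1}$$
holds with probability at least $1-2e^{-x}$. The first is the sub-Gaussian tail bound. The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1).

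**Lemma A.1.** *Under the assumptions of Theorem 3.2, there is $K=K(\eta)\ge1$ with the following property. For large $T$ and every cell in $(0,T/2)$ of level $b\ge b_0=K(1+\Lambda/s)^{1/3}M^{2/3}$, inequality (3.6) fails with probability at most $Ce^{-b/b_0}$. For non-random $o$, $\Lambda$ may be replaced by zero.*

**Proof.** The left side of (3.6) is the maximum of $\sum_j\alpha_j\xi(j)$ over the non-random family $\mathcal A$ of sequences
$$\alpha=\sum_{i=1}^N\pm\sum_{j\in G_i(S)}(e_j-e_{j+b}),\qquad |S|\le2s .$$
Write $\alpha=\alpha^\circ-\beta$, where $\alpha^\circ$ has the same signs and $S=\emptyset$. Then
$$\|\alpha^\circ\|_1=\|\alpha^\circ\|^2=\ell,\qquad \|\beta\|_1=\|\beta\|^2\le8s^2,\qquad |\mathcal A|\le2^N(T+1)^{2s}.$$
Put $\kappa=b/b_0\ge1$ and $x=\log(T|\mathcal A|)+\kappa\le Cs\kappa\log T$. We bound four contributions from (3.4), each outside an event of probability at most $Ce^{-\kappa}$. The constants do not depend on $K$.

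*1. The term involving $m$.* The coefficient of $\varepsilon_t$ is $\sum_j\alpha_j(m_{t-j}+m_{t+j})$. The partial sums of $\alpha$ are bounded by $b$, and its total is zero. So this coefficient is at most $Cb$ in absolute value, and it vanishes except at $C\ell$ values of $t$. By (A.1) and a union bound, the contribution is at most
$$Cb\sqrt{\ell x}\le CNb^2\sqrt{\log T/b_0}\,.$$

*2. The remaining terms, paired with $\beta$.* The outlier term is at most $M\max_t|\sum_j\beta_j(\varepsilon_{t+j}+\varepsilon_{t-j})|$, however $o$ depends on the errors. The quadratic term has a circulant matrix with zero diagonal, Frobenius norm at most $Cs\sqrt T$, and operator norm at most $8s^2$. Use (A.1), a union bound over $t$ and $\mathcal A$, and the conditions $\sqrt T\le M$ and $s\le M^{1/3}$. The contribution is at most
$$C\big(Ms\sqrt x+s\sqrt{Tx}+s^2x\big)\le CNb^2\big(M^{-1/6}\sqrt{\log T}+M^{-2/3}\log T\big).$$

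*3. The quadratic term, paired with $\alpha^\circ$.* There are only $2^N$ choices of $\alpha^\circ$, so (A.1) can be used with $N+\kappa\le2N\kappa$ in place of $x$. The two matrix norms are at most $\sqrt{T\ell}$ and $\ell$. The contribution is at most
$$C\big(\sqrt{T\ell N\kappa}+\ell N\kappa\big)\le CNb^2\big(K^{-3/2}+M^{-1/3}\big).$$

*4. The outlier term, paired with $\alpha^\circ$.* This is at most $MV$, where $V=M^{-1}\sum_t|o_t|V_t$ and
$$V_t=\sum_{i=1}^N\Big|\sum_{j\in B_i}(\varepsilon_{t+j}+\varepsilon_{t-j}-\varepsilon_{t+j+b}-\varepsilon_{t-j-b})\Big| .$$
Cut the time circle into $\lceil T/b\rceil\le e^\Lambda$ arcs of length $b$, the last possibly shorter. Let $H_k$ be the largest absolute partial sum of the errors on arc $k$. The $H_k$ are independent. Doob's inequality for the exponentials of the partial sums gives $P(H_k>y)\le2e^{-cy^2/b}$. Hence $E\exp(cH_k^2/b)\le2$, after reducing $c$.

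Each $V_t$ is bounded by the absolute values of $4N$ sums of $b$ consecutive errors. Each such sum meets at most three arcs, and each arc meets at most four of these sums. As $t$ ranges over one fixed arc $J$, all the arcs met belong to one set $\mathcal K$ of size at most $CN$. By the Cauchy–Schwarz inequality, $\max_{t\in J}V_t^2\le CN\sum_{k\in\mathcal K}H_k^2$. Therefore
$$E\exp\Big\{\frac c{Nb}\max_{t\in J}V_t^2\Big\}\le e^{CN}.$$

Since $V\le\max_tV_t$, summing over the arcs gives $E\exp\{cV^2/(Nb)\}\le e^{CN+\Lambda}$. For non-random $o$, Jensen's inequality with weights $|o_t|/M$ gives this bound without $\Lambda$. By Markov's inequality, outside an event of probability $e^{-\kappa}$,
$$MV\le CM\sqrt{Nb(N+\Lambda+\kappa)}\le CNb^2K^{-3/2}.$$

Since $M\ge\sqrt T$, the four contributions add up to at most $Nb^2\{CK^{-3/2}+o(1)\}$, uniformly in $s$, $M$ and $b$. Choosing first $K$ and then $T$ large gives (3.6). □
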